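# TRADING SIZE FOR NUMBER IN SUFFICIENT REASONS OF UNMASKED HARD ATTENTION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work extracts *sufficient reasons* in Linear Temporal Logic (LTL) from single-head leftmost hard attention transformers without positional encoding or masking. Some of the extracted formulas are enormous. We determine how much smaller they can be made, and at what cost. Fix the number of layers $L\ge2$, let $k$ be the size of the alphabet, and measure the size of a formula by its number of distinct subformulas. For $1<\gamma<2$, the number of reasons of size at most $k^\gamma$ needed to explain every input is $2^{k^{\beta+o(1)}}$ in the worst case over dimensions and weights, where $\beta=1-(\gamma-1)/(2^{L-1}-1)$. When attention scores have polylogarithmically many bits, we also determine the trade-off for larger reasons. The upper bounds come from a sparsification lemma for hard attention. The lower bound holds for ReLU transformers and extends to approximate reasons. For formulas written out without sharing, our bounds match at two layers and leave a gap at greater depth.

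## 1 INTRODUCTION

Hard attention transformers (HATs) can be translated exactly into LTL (Yang et al., 2024; Jerad et al., 2025). Anonymous (2027) implements such a translation for leftmost HATs without positional encoding or masking. That paper also extracts a *sufficient reason* for an input $w$, a formula that holds on $w$ and forces the same classification wherever it holds. With $L$ layers and $k$ symbols, at most $k^{2^L}$ of its reasons explain all inputs, but each can be huge. One reported reason, for three layers and 1000 symbols, has length above $4\cdot10^{10}$.

Shortness alone is easy to achieve. Listing the first occurrences in $w$ gives a reason of length below $5k$ (Proposition 1). This merely restates the input, and at least $k!$ such reasons are needed to explain all words. We therefore ask how small the reasons can be if $2^m$ of them must explain every input. For fixed $L$, we show that the answer is governed by

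$$F_2(k,m)=\frac{k^2}{m},\qquad F_L(k,m)=\min\Big\{m\Big(\frac km\Big)^{2^{L-1}},\ m^2\Big(\frac km\Big)^{2^{L-2}}\Big\}\quad(L\ge3).\tag{1}$$

Up to polylogarithmic factors, we achieve $F_2$ and the first term of $F_L$ for arbitrary real weights and activation functions (Theorem 3.1). We achieve the second term when scores have polylogarithmically many bits (Theorem 3.2). We then construct ReLU transformers that give a matching lower bound (Theorem 4.1). Their dimension is polynomial in $k$, and linear in $k$ for $L\le3$. These matching bounds count distinct subformulas and hold for $\log^2k\le m\le k/\log k$ (Corollary 1). Even without sharing subformulas, $2^{o(k)}$ reasons of length $k(\log k)^{O(1)}$ always suffice.

Earlier size bounds concern a single formula for the whole model. Bergsträßer et al. (2025) give an exponential translation into LTL and an exponential lower bound, the latter using masking. Forasassi et al. (2026) distil approximate formulas from transformers, and Fionda et al. (2026) explain why a trace satisfies a given formula. Sufficient reasons and their probabilistic variants are studied by Shih et al. (2018) and Arenas et al. (2022), and Ribeiro et al. (2018) assess explanations by how many inputs they cover. We know of no earlier trade-off between the size and the number of reasons for transformers.

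The closest techniques come from combinatorics and circuit complexity. Theorem 3.1 is analogous to the sparsification lemma for CNFs of Impagliazzo et al. (2001). Its proof uses the fingerprint idea of Kleitman & Winston (1982), which underlies the container method (Balogh et al., 2015; Saxton & Thomason, 2015). The use of random constraints to defeat every small family of formulas follows Santhanam & Srinivasan (2011), who prove limits on sparsifying CNFs. Our contributions are a fingerprint procedure for attention with ties, and constructions whose exponents agree at every fixed depth.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. Words are finite and non-empty, over an alphabet $\Sigma$ of $k\ge2$ symbols. Constants in asymptotic notation depend only on $L$.

### 2.1 HARD ATTENTION TRANSFORMERS

We use the model of Anonymous (2027). On input $w$, row $i$ of $\mathbf X_0$ is the embedding $\mathbf x_{w_i}\in\mathbb R^d$, and distinct symbols have distinct embeddings. For $1\le\ell\le L$,

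$$\mathbf X_\ell=\sigma(\mathbf A^\ell\mathbf X_{\ell-1}\mathbf V^\ell\mathbf O^\ell)+\mathbf X_{\ell-1}.$$

The 0/1 matrix $\mathbf A^\ell$ selects the leftmost maximum in each row of $\mathbf X_{\ell-1}\mathbf Q^\ell(\mathbf X_{\ell-1}\mathbf K^\ell)^T$. The matrices $\mathbf Q^\ell,\mathbf K^\ell,\mathbf V^\ell$ are $d\times d'$, the matrix $\mathbf O^\ell$ is $d'\times d$, and $\sigma$ is a continuous function applied entrywise. The transformer $T$ accepts $w$ if every entry of $\mathbf X_L[1]$ exceeds a threshold $\theta$.

We also use that paper's auxiliary alphabets. Let $\Sigma_0=\Sigma$ and $\Sigma_\ell=\{s_{a,b}:a,b\in\Sigma_{\ell-1}\}$. For $a,b\in\Sigma_{\ell-1}$, put

$$\mathbf x_{s_{a,b}}=\mathbf x_a+\sigma(\mathbf x_b\mathbf V^\ell\mathbf O^\ell),\qquad \alpha_{a,b}=\mathbf x_a\mathbf Q^\ell(\mathbf x_b\mathbf K^\ell)^T.\tag{2}$$

For a word $u$ over $\Sigma_{\ell-1}$, the *answer* $\mathrm{ans}_u(a)$ is the symbol at the leftmost position $j$ maximising the score $\alpha_{a,u_j}$. It is defined whether or not $a$ occurs in $u$. Let $w^0=w$, and obtain $w^\ell$ from $u=w^{\ell-1}$ by replacing each $a$ with $s_{a,\mathrm{ans}_u(a)}$. Then $\mathbf X_\ell[i]=\mathbf x_{w_i^\ell}$ (Anonymous, 2027, Lemma 2), so $w_1^L$ determines $T(w)$.

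Call the embeddings and the vectors $\sigma(\mathbf x_b\mathbf V^\ell\mathbf O^\ell)$ in Equation 2 *summands*. We say that $T$ has *$p$-bit scores* if, for all summands $\mathbf y,\mathbf y'$ and all $\ell$, the number $\mathbf y\mathbf Q^\ell(\mathbf y'\mathbf K^\ell)^T$ is a multiple of $2^{-p}$ of absolute value at most $2^p$. If $\sigma$ is ReLU and all weights are multiples of $2^{-q}$ bounded by $2^q$, induction on the layers gives $p=O(q+\log(2dd'))$.

### 2.2 LINEAR TEMPORAL LOGIC

Formulas are built from symbols and $\top$ using $\neg,\wedge,\vee$, until ($\mathsf U$), since ($\mathsf S$) and yesterday ($\mathsf Y$). The formula $\phi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$ and $\phi$ holds at $i,\dots,j-1$. The operator $\mathsf S$ is its mirror image, and $\mathsf Y\phi$ holds at $i$ if $i>1$ and $\phi$ holds at $i-1$. The abbreviation $\Diamond^\star\phi=\top\,\mathsf S\,(\phi\wedge\neg\mathsf Y\top)$ evaluates $\phi$ at the first position. We write $w\models\phi$ if $\phi$ holds at position 1.

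The *length* of a formula is the number of nodes of its syntax tree, as in Anonymous (2027). Its *size* is its number of distinct subformulas. Lower bounds on size therefore also apply to length.

Inside a formula, a set of symbols stands for their disjunction, and the empty set for $\neg\top$. Let $\mathrm{pos}(A)$ be the first position carrying a symbol of $A$, or $\infty$ if there is none. The condition $\mathrm{pos}(A)\le\mathrm{pos}(B)$ is expressed by $\neg(\neg A\,\mathsf U\,(B\setminus A))$, which has length $O(|A|+|B|+1)$.

### 2.3 SUFFICIENT REASONS

**Definition 1.** *A* sufficient reason *for $T$ is a formula whose models all receive the same classification. A* cover *of $T$ is a set of sufficient reasons such that every word satisfies at least one of them.*

The disjunction of the positive reasons in a cover is a global encoding of $T$. A small cover also makes individual reasons general. If it has $2^m$ members then, under any distribution, all but an $\varepsilon$ fraction of inputs satisfy a member of probability at least $\varepsilon2^{-m}$.

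The reason $\Phi_T^w$ of Anonymous (2027) holds exactly on the words $v$ with $v_1^L=w_1^L$. The following reasons lie at the opposite extreme.

**Proposition 1.** *Every word satisfies a sufficient reason of length less than $5k$.*

*Proof.* List the distinct symbols of the word as $a_1,\dots,a_n$ in order of first occurrence. Take the conjunction of $\neg a_{j+1}\,\mathsf U\,a_j$ for $j<n$, of $\top\,\mathsf U\,a_n$, and of $\neg(\top\,\mathsf U\,c)$ for each absent $c$. There are $k$ conjuncts, each of length at most 4. Deleting repeated symbols turns every model into $a_1\cdots a_n$, and this deletion preserves the classification (Anonymous, 2027, Proposition 2). □

## 3 SMALL COVERS BY SMALL REASONS

Throughout this section, $T$ is an arbitrary transformer with $L\ge2$ layers and $m$ is an integer with $1\le m\le k$.

Each layer squares the size of the auxiliary alphabet, because any symbol might attend to any other. We show that, over an alphabet of $N\ge m$ symbols, recording $m$ well-chosen facts about the input confines the answer of *every* symbol to a list of $O(N/m)$ candidates. The recurrence $N\mapsto N^2$ then becomes $N\mapsto O(N^2/m)$.

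### 3.1 SPARSIFYING ONE LAYER

**Lemma 1.** *Let $\Gamma\subseteq\Sigma_{\ell-1}$ have $N$ symbols, and let $t\ge1$ be an integer. There is a family of at most $(2N^2+1)^{N/t}$ pairs $(\chi,(\Lambda_a)_{a\in\Gamma})$ with the following properties.*

1. *Each $\chi$ is a formula over $\Gamma$ of length $O(Nt)$, and each $\Lambda_a\subseteq\Gamma$ has at most $2t$ symbols.*
2. *Every word over $\Gamma$ satisfies the formula of some pair.*
3. *If a word $v$ over $\Gamma$ satisfies $\chi$, then $\mathrm{ans}_v(a)\in\Lambda_a$ for all $a\in\Gamma$.*

*Proof.* Given a word $u$ over $\Gamma$, we construct a pair in two phases. The first handles strict inequalities between scores, and the second handles ties.

*Phase 1.* Start with $C=\Gamma$. While there is an $a\in\Gamma$ such that, for $b=\mathrm{ans}_u(a)$, at least $t$ symbols $c\in C$ satisfy $\alpha_{a,c}>\alpha_{a,b}$, record $(1,a,b)$ and delete all those symbols from $C$. No deleted symbol occurs in $u$. Let $C_0$ be the final set.

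For each $a$, let $\lambda_a$ be the $t$-th largest of the scores $\alpha_{a,c}$ with $c\in C_0$, counted with multiplicity. If $|C_0|<t$, take the smallest score instead. Put

$$P_a=\{c\in C_0:\alpha_{a,c}>\lambda_a\},\qquad D_a=\{c\in C_0:\alpha_{a,c}=\lambda_a\}.$$

Then $|P_a|<t$ and $D_a\neq\emptyset$. Since the phase has stopped, $\mathrm{ans}_u(a)\in P_a\cup D_a$.

*Phase 2.* Let $\prec$ order $\Gamma$ by first occurrence in $u$, with the absent symbols last in any order. Let $\mu_a$ be the $\prec$-least element of $D_a$. At step $j=1,2,\dots$, call $a$ *large* if $|D_a\cap C_{j-1}|>t$, and stop if no symbol is large. Otherwise choose a large $a_j$ for which $b_j=\mu_{a_j}$ is $\prec$-*greatest*. Record $(2,a_j,b_j)$ and put

$$E_j=(D_{a_j}\cap C_{j-1})\setminus\{b_j\},\qquad C_j=C_{j-1}\setminus E_j.$$

The set of large symbols can only shrink, so $b_1\succeq b_2\succeq\cdots$. Also, $b_j$ precedes every element of $E_j$.

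Let $j(a)$ be the least $j\ge0$ with $|D_a\cap C_j|\le t$. Define $R_a=D_a\cap C_{j(a)}$ and $\Lambda_a=P_a\cup R_a$, so that $|\Lambda_a|\le2t$. At every step $i\le j(a)$ the symbol $a$ was large, so $\mu_a\preceq b_i$ and hence $\mu_a\notin E_i$. Thus $\mu_a\in R_a$.

*The formula.* Let $\chi$ state the following.

- (a) No symbol of $\Gamma\setminus C_0$ occurs.
- (b) For each step $j$, we have $\mathrm{pos}(b_j)\le\mathrm{pos}(E_j)$ and, if $j>1$, $\mathrm{pos}(b_j)\le\mathrm{pos}(b_{j-1})$.
- (c) For each $a$, some symbol of $\Lambda_a$ occurs and, if $j(a)\ge1$, $\mathrm{pos}(R_a)\le\mathrm{pos}(b_{j(a)})$.

The sets $E_j$ are disjoint and non-empty, so (a) and (b) have length $O(N)$. Part (c) has length $O(Nt)$. This proves property 1.

The word $u$ satisfies (a) and (b) by construction. It satisfies (c) because $\mathrm{ans}_u(a)$ either lies in $P_a$ or equals $\mu_a\in R_a$, and because $\mu_a\preceq b_{j(a)}$. This proves property 2.

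Now let $v\models\chi$ and $c=\mathrm{ans}_v(a)$. By (a) and (c), $c\in P_a\cup D_a$. Suppose that $c\in D_a\setminus R_a$. Then $c\in E_i$ for some $i\le j(a)$, so in $v$

$$\mathrm{pos}(R_a)\le\mathrm{pos}(b_{j(a)})\le\mathrm{pos}(b_i)\le\mathrm{pos}(c)<\infty.$$

A different symbol with the same score thus occurs before $c$, contradicting leftmost tie-breaking. This proves property 3.

Finally, the sequence of records determines the pair. Each record deletes at least $t$ symbols, so there are at most $N/t$ records, each with at most $2N^2$ possible values. □

### 3.2 UNFOLDING THE REDUCED RULES

We next state our main upper bound.

**Theorem 3.1.** *The transformer $T$ has a cover by $k^{O(m)}$ reasons, each of size $O\big(m(k/m)^{2^{L-1}}\big)$ and length $O\big(m(k/m)^{3\cdot2^{L-2}-1}\big)$. Every word $w$ satisfies a member of the cover that implies $\Phi_T^w$.*

To prove it, we fix a word $w$ and apply Lemma 1 to its layers in turn. Put $t_0=\lceil k/m\rceil$ and $t_\ell=2t_{\ell-1}^2$, so that $t_\ell=O((k/m)^{2^\ell})$.

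**Definition 2.** *Let $\Gamma_0=\Sigma$. For $1\le\ell<L$, apply Lemma 1 to $\Gamma_{\ell-1}$ and $t_{\ell-1}$, and choose a pair $(\chi_\ell,(\Lambda_a)_a)$ with $w^{\ell-1}\models\chi_\ell$. The* reduced alphabet *is $\Gamma_\ell=\{s_{a,b}:a\in\Gamma_{\ell-1},\ b\in\Lambda_a\}$.*

By induction, $w^\ell$ is a word over $\Gamma_\ell$ and $|\Gamma_\ell|\le mt_\ell$. Since also $|\Gamma_\ell|\le k^{2^\ell}$, each layer has $k^{O(m)}$ possible pairs once the earlier ones are chosen.

We now restrict the update rules of Anonymous (2027) to the lists.

**Definition 3.** *Partition $\Lambda_a$ into classes $B_{a,1},\dots,B_{a,r_a}$ of equal score, in decreasing order of score. For $b\in B_{a,i}$, the* reduced rule *is*

$$a\wedge\Diamond^\star\Big((\neg B_{a,i}\,\mathsf U\,b)\wedge\bigwedge_{i'<i}\neg(\top\,\mathsf U\,B_{a,i'})\Big)\ \to\ s_{a,b}.\tag{3}$$

*For a formula $\phi$ over $\Gamma_\ell$, its* unfolding *$\phi^\circ$ is the formula over $\Sigma$ obtained by repeatedly replacing heads of reduced rules by their bodies.*

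**Lemma 2.** *Let $0\le\ell<L$, and let $v$ satisfy $\chi_1^\circ,\dots,\chi_\ell^\circ$. Then $v^\ell$ is a word over $\Gamma_\ell$. Moreover, a formula $\phi$ over $\Gamma_\ell$ holds at a position of $v^\ell$ iff $\phi^\circ$ holds at that position of $v$.*

*Proof.* The case $\ell=0$ is immediate. For $\ell>0$, the induction hypothesis gives $v^{\ell-1}\models\chi_\ell$. By Lemma 1, the answer of each $a\in\Gamma_{\ell-1}$ lies in $\Lambda_a$, so $v^\ell$ is over $\Gamma_\ell$. The answer is then the leftmost symbol of greatest score among the occurring symbols of $\Lambda_a$. Hence the body of rule (3) holds in $v^{\ell-1}$ exactly where its head holds in $v^\ell$. Applying the induction hypothesis to the body proves the claim for symbols, and structural induction extends it to all $\phi$. □

*Proof of Theorem 3.1.* We first express membership in a set $A\subseteq\Gamma_{L-1}$ without writing one rule per element. For $a\in\Gamma_{L-2}$, let $\delta_{a,r_a+1}=\neg\top$ and

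$$\delta_{a,i}=\big(\neg B_{a,i}\,\mathsf U\,\{b\in B_{a,i}:s_{a,b}\in A\}\big)\vee\big(\neg(\top\,\mathsf U\,B_{a,i})\wedge\delta_{a,i+1}\big).$$

The formula $\delta_{a,1}$ finds the best class that occurs and tests its leftmost symbol. Put $\langle A\rangle=\bigvee_a(a\wedge\Diamond^\star\delta_{a,1})$. When all answers lie in their lists, $\langle A\rangle$ holds in $v^{L-2}$ exactly where $v^{L-1}$ carries a symbol of $A$. Its length is $O(\sum_a|\Lambda_a|)=O(mt_{L-1})$.

Write $w_1^L=s_{a,b}$. Let $B$ and $B'$ consist of the $c\in\Gamma_{L-1}$ with $\alpha_{a,c}=\alpha_{a,b}$ and $\alpha_{a,c}>\alpha_{a,b}$, respectively. Define

$$\eta=\langle\{a\}\rangle\wedge\big(\neg\langle B\rangle\,\mathsf U\,\langle\{b\}\rangle\big)\wedge\neg\big(\top\,\mathsf U\,\langle B'\rangle\big),\qquad\Psi=\chi_1^\circ\wedge\dots\wedge\chi_{L-1}^\circ\wedge\eta^\circ.$$

By Lemma 2, $w$ satisfies all the $\chi_\ell^\circ$, and a word $v$ that satisfies them satisfies $\eta^\circ$ iff $v_1^L=w_1^L$. So $\Psi$ holds on $w$ and implies $\Phi_T^w$. It is determined by $w_1^L$ and the $L-1$ chosen pairs, which leaves $k^{O(m)}$ possibilities as $w$ varies.

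Before unfolding, $\eta$ and the $\chi_\ell$ have total length $O(mt_{L-1})$. For a fixed $a$, the rule bodies share the disjunctions $B_{a,i}$ and the nested conjunctions over $i'<i$. Together they therefore have $O(|\Lambda_a|)$ distinct subformulas. Summing over all $a$ and all layers shows that $\Psi$ has size $O(mt_{L-1})$.

Each rule body over $\Gamma_\ell$ has length $O(t_\ell)$. The formulas $\eta$ and $\chi_\ell$ use no alphabet beyond $\Gamma_{L-2}$, so unfolding multiplies their length by $O(t_0\cdots t_{L-3})=O((k/m)^{2^{L-2}-1})$. This gives the length bound. □

Taking $m=\lceil k/\log^2k\rceil$ yields $2^{O(k/\log k)}$ reasons of length $k(\log k)^{O(1)}$. The construction never builds the full alphabets $\Sigma_\ell$.

### 3.3 BOUNDED PRECISION

For small $m$ we can do better, because Equation 2 makes every score a sum of a few table entries.

**Theorem 3.2.** *If $L\ge3$ and $T$ has $p$-bit scores, then $T$ has a cover by $k^{O(m)}$ reasons of size $O\big(m^2(k/m)^{2^{L-2}}(p+\log k)\log^2k\big)$.*

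*Proof.* Given $w$, take $\Gamma_0,\dots,\Gamma_{L-3}$ from Definition 2. Each has at most $N=mt_{L-3}$ symbols, where $k\le N=O(m(k/m)^{2^{L-3}})$. Consider the words $v$ such that $v^\ell$ is over $\Gamma_\ell$ for all $\ell\le L-3$ and $v_1^L=w_1^L$. This set contains $w$, the transformer is constant on it, and there are $k^{O(m)}$ such sets.

We recognise the set by a Boolean circuit whose inputs are the $k^2$ formulas $\neg b\,\mathsf U\,a$ with $a,b\in\Sigma$. Each gate contributes one distinct subformula, so it suffices to use $O(N^2(p+\log k)\log^2k)$ gates.

With $O(k^2\log k)$ gates we find which symbols occur and their ranks in the order of first occurrence. Positions with the same input symbol carry the same symbol in every $v^\ell$. The circuit therefore keeps $k$ records, one per input symbol, and ignores those of absent symbols. After layer $\ell$, a record stores an element of $\Sigma_\ell$ as a string of $2^\ell$ input symbols.

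By Equation 2, the vector of a record is its embedding plus one summand per completed layer. The summand for layer $j$ depends only on the symbol of $v^{j-1}$ attended to in that layer, and this symbol is part of the record. Suppose that $v^\ell$ is over $\Gamma_\ell$ for all $\ell\le L-3$.

- In layers up to $L-1$, each summand is indexed by one of $\Gamma_0,\dots,\Gamma_{L-3}$. By bilinearity, a score is a sum of at most $L^2$ entries from fixed tables with at most $N^2$ entries each.
- In layer $L$, only position 1 matters. We check that $v_1^{L-1}=w_1^{L-1}$ and hard-wire its query. The additional summand of a key is indexed by a symbol of $v^{L-2}$, that is, by a pair from $\Gamma_{L-3}$. The tables again have at most $N^2$ entries.

Up to $k^2\le N^2$ lookups in one table can be made together by the standard sorting method. Sort the entries and requests by index, placing entries first among equal indices. Let each request copy the value of its predecessor if their indices agree, and then sort back. A sorting network on $O(N^2)$ items needs $O(N^2\log^2N)$ comparators (Batcher, 1968), and each comparator uses $O(p+\log k)$ gates. The same method tests membership in each $\Gamma_\ell$, and the circuit rejects if a test fails.

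Given the scores, each record scans the $k$ candidates for the greatest score, breaking ties by rank. This takes $O(k^2(p+\log k))$ gates per layer. Finally, the circuit compares $v_1^L$ with $w_1^L$. □

## 4 A MATCHING LOWER BOUND

We now show that these sizes are optimal up to polylogarithmic factors. Let $H$ be a finite set of words and let $H^+\neq\emptyset$ be its accepted part. For a non-empty $R\subseteq H$, define

$$\mathrm{prec}(R)=\frac{|R\cap H^+|}{|R|},\qquad\mathrm{rec}(R)=\frac{|R\cap H^+|}{|H^+|}.$$

The precision and recall of a formula are those of its set of models in $H$.

**Theorem 4.1.** *For each $L\ge2$ there is an $\varepsilon>0$ such that the following holds for all integers $1\le m\le\varepsilon k$. There are an $L$-layer ReLU transformer over $k$ symbols, with $O(\log k)$-bit scores, and a finite set $H$ with $H^+\ne\emptyset$, such that every formula $\phi$ with a model in $H$ and size at most $\varepsilon F_L(k,m)/\log k$ satisfies*

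$$\mathrm{prec}(\phi)\cdot\mathrm{rec}(\phi)<2^{-m}.$$

*In particular, every cover by reasons of that size has more than $2^m$ members. The dimension is polynomial in $k$, and is $O(k)$ if $L\le3$.*

The transformer performs about $m$ tests, each of which looks up an entry of its own random table. A small formula holds too little information about these tables to select many inputs that pass every test.

### 4.1 THE HARD TRANSFORMERS

If $L=2$, let $h=0$ and $h'=1$. Otherwise let $h=h'=2^{L-3}$. Let $n$ be the largest multiple of 128 with $2^Lmn<k$. For small enough $\varepsilon$ we have $n\ge128$ and $n=\Theta(k/m)$. Put

$$g=\min\{n^h,\lfloor\sqrt m\rfloor\},\qquad r=\lfloor m/g^2\rfloor+1,\qquad M=rg^2,$$

so that $m<M\le2m$. Fix an injection $\mathrm{code}:[g]\to[n]^h$.

A *unit* is a tuple $(\mathrm{side},c,a,i)\in\{\mathrm{left},\mathrm{right}\}\times[r]\times[g]\times[g]$. The $g$ units that agree in their first three components form a *team*, and $a$ is their *team number*. Each unit has $h+h'=2^{L-2}$ *slots*, numbered from 0. The alphabet contains a marker $\#$ and a symbol $(u,j,x)$ for each unit $u$, slot $j$ and value $x\in[n]$. This makes $2^{L-1}Mn+1\le k$ symbols, and we add unused ones to reach $k$.

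**Definition 4.** *A word of $H$ consists of $\#$ followed by one symbol for each slot of each unit, in a fixed order. The values in the first $h$ slots of a unit must spell $\mathrm{code}(b)$ for some $b\in[g]$, called its* address. *The units of a team must have distinct addresses. The remaining values of a unit form its* datum *$y\in[n]^{h'}$, which is unrestricted.*

There is one *test* for each $\tau=(c,a,b)\in[r]\times[g]^2$. It pairs the unit $(\mathrm{left},c,a,i)$ whose address is $b$ with the unit $(\mathrm{right},c,b,i')$ whose address is $a$. If their data are $y$ and $y'$, the *outcome* of the test is

$$z_\tau(w)=(i,y,i',y')\in Z=([g]\times[n]^{h'})^2.$$

Every unit takes part in exactly one of the $M$ tests, so the outcomes determine the word. From $g!\ge(g/e)^g$ and the choice of parameters, we obtain

$$|H|=(g!)^{2rg}\,n^{2h'M}\ge e^{-2M}|Z|^M,\qquad M|Z|=Mg^2n^{2h'}=\Omega(F_L(k,m)).\tag{4}$$

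**Lemma 3.** *For any sets $G_\tau\subseteq Z$, some $L$-layer ReLU transformer accepts a word $w\in H$ iff $z_\tau(w)\in G_\tau$ for every $\tau$. It has dimension $O(k+mn^{h'})$ and $O(\log k)$-bit scores.*

*Proof.* We use one indicator coordinate per symbol, which is never updated. The other coordinates are $\mathsf{val}[j,x]$ for each slot number and value, $\mathsf{dat}[u,y]$ for each unit and datum, $\mathsf{alarm}$, and $\mathsf{out}$. Every embedding sets its indicator to 1 and $\mathsf{out}$ to $-1$. The embedding of $(u,j,x)$ also sets $\mathsf{val}[j,x]=1$ and, if $L=2$, $\mathsf{dat}[u,x]=1$. All other entries are 0.

Take $d'=d$, and let $\mathbf K^\ell$ and $\mathbf O^\ell$ be identity matrices. The indicators sum to 1. Hence a score can be any bilinear function of the two vectors, and an update can be the ReLU of any affine function of the attended vector. Unspecified scores and updates are 0.

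*Layers $1,\dots,L-2$.* In layer $\ell$, slot $j$ of a unit gives score 1 to slot $j\oplus2^{\ell-1}$ of the same unit, where $\oplus$ is bitwise exclusive or. The marker gives score 1 to itself. The update adds the $\mathsf{val}$ coordinates of the attended position. After layer $\ell$, each slot thus holds the values of the aligned block of $2^\ell$ slots containing it.

In layer $L-2$, slot 0 is the only slot of its unit that attends to slot $h$, and slot $h$ already holds the whole datum. In this layer we also add to $\mathsf{dat}[u,y]$ the quantity

$$\mathrm{ReLU}\Big([\text{the symbol belongs to slot }h\text{ of }u]+\sum_{j=0}^{h-1}\mathsf{val}[h+j,y_j]-h\Big),$$

evaluated at the attended position. It equals 1 if that position is slot $h$ of $u$ and $u$ has datum $y$, and it equals 0 otherwise.

Consequently, for every $L\ge2$, each slot holds all the values of its unit before layer $L-1$. Moreover, $\mathsf{dat}[u,y]$ is 1 at slot 0 of $u$ if $u$ has datum $y$, and is 0 otherwise.

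*Layer $L-1$.* Call $(u,y,u',y')$ *forbidden* if $u=(\mathrm{left},c,a,i)$, $u'=(\mathrm{right},c,b,i')$ and $(i,y,i',y')\notin G_{(c,a,b)}$. Every position gives the marker score $2h+\frac12$. A position $\pi$ in a unit gives a position $\pi'$ in a unit the sum of three terms:

- the number of address slots in which the unit of $\pi$ agrees with the code of the team number of $\pi'$;
- the same number with $\pi$ and $\pi'$ exchanged;
- the sum of $\mathsf{dat}_\pi[u,y]\,\mathsf{dat}_{\pi'}[u',y']$ over all forbidden tuples.

The first two terms are sums of products of a $\mathsf{val}$ coordinate at one position and an indicator at the other, so the score is bilinear. The sum is an integer of at most $2h+1$. It equals $2h+1$ exactly when $\pi$ and $\pi'$ are the slots 0 of the left and right units of a failed test. Thus some position attends away from the marker iff some test fails. The update sets $\mathsf{alarm}$ to 1 if the attended symbol is not $\#$.

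*Layer $L$.* The score of a position is its $\mathsf{alarm}$ coordinate, and the update adds $\mathrm{ReLU}(1-\mathsf{alarm})$ to $\mathsf{out}$. So $\mathsf{out}$ ends at 0 if all tests pass and at $-1$ otherwise. All other coordinates are non-negative, and we take $\theta=-\frac12$.

The dimension is $k+2^{L-2}n+2Mn^{h'}+2$. All weights are multiples of $\frac12$ of absolute value $O(1)$, so the scores have $O(\log k)$ bits. □

### 4.2 CHOOSING THE TESTS

Put $\rho=2^{-7}$ and $q=\rho^2|Z|$. Since 128 divides $n$, both $q$ and $\rho n^{2h'}$ are positive integers.

**Lemma 4.** *Let $\mathcal R$ be a family of at most $2^{Mq}$ non-empty subsets of $H$. There are sets $G_\tau$ such that $|H^+|=\rho^M|H|$ and $\mathrm{prec}(R)\cdot\mathrm{rec}(R)\le2^{-M}$ for all $R\in\mathcal R$.*

*Proof.* Independently for each $\tau$ and each $(i,i')$, choose a uniformly random set of exactly $\rho n^{2h'}$ pairs $(y,y')$, and put the resulting outcomes in $G_\tau$. Once the addresses are fixed, different tests read disjoint data. Hence $|H^+|=\rho^M|H|$ for every choice. Also, any $j$ distinct outcomes all lie in $G_\tau$ with probability at most $\rho^j$.

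Draw $q$ words independently and uniformly from $H$. Let $\kappa$ count the pairs $(\tau,j)$ such that the $j$-th word has the same outcome in test $\tau$ as an earlier word. For fixed words, the probability that all of them are accepted is at most $\rho^{Mq-\kappa}$.

We next bound the effect of these repetitions. Suppose first that the $Mq$ outcomes were independent and uniform in $Z$. Conditionally on the earlier ones, each would be a repetition with probability at most $q/|Z|$. The mean of $\rho^{-2\kappa}$ would then be at most $(1+\rho^{-2}q/|Z|)^{Mq}=2^{Mq}$. By Equation 4, the true probability of any tuple of outcomes is at most $e^{2Mq}$ times its uniform probability. Therefore

$$\mathbb E\,\rho^{-2\kappa}\le(2e^2)^{Mq}\le16^{Mq}.$$

Write $\nu(R)=|R|/|H|$. For a fixed $R$, the Cauchy–Schwarz inequality gives

$$\mathbb E_G\,\nu(R\cap H^+)^q\ \le\ \rho^{Mq}\,\mathbb E\big[\mathbf 1\{\text{all }q\text{ words lie in }R\}\,\rho^{-\kappa}\big]\ \le\ \rho^{Mq}\,\nu(R)^{q/2}\,4^{Mq}.$$

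Let $Y_R=\nu(R\cap H^+)/(\rho^M\sqrt{\nu(R)})$. Summing over $\mathcal R$ gives $\mathbb E_G\sum_RY_R^q\le8^{Mq}$. Some choice of the $G_\tau$ therefore has $Y_R\le8^M$ for all $R\in\mathcal R$. For that choice,

$$\mathrm{prec}(R)\cdot\mathrm{rec}(R)=\rho^MY_R^2\le(64\rho)^M=2^{-M}.\qquad\square$$

*Proof of Theorem 4.1.* A formula of size at most $N$ can be written as a list of $N$ nodes. Each node is a symbol, $\top$, or one of six operators applied to earlier nodes. There are thus at most $(k+1+6N^2)^N$ such formulas. For $N=\lfloor\varepsilon F_L(k,m)/\log k\rfloor$, this number is $2^{O(\varepsilon F_L(k,m))}$. By Equation 4, it is at most $2^{Mq}$ when $\varepsilon$ is small enough.

Apply Lemma 4 to the non-empty subsets of $H$ that these formulas define, and realise the resulting tests by Lemma 3. The inequality follows because $M>m$. A sufficient reason that holds on a word of $H^+$ has precision 1, and so has recall below $2^{-m}$. More than $2^m$ such reasons are needed to cover $H^+$. □

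### 4.3 THE TRADE-OFF

**Corollary 1.** *Fix $L\ge2$, and consider $L$-layer transformers of unrestricted dimension over $k$ symbols, as $k\to\infty$.*

1. *Let $\log^2k\le m\le k/\log k$. The least $N$ such that every transformer with $\lceil\log^2k\rceil$-bit scores has a cover by at most $2^m$ reasons of size at most $N$ equals $F_L(k,m)$, up to a factor $(\log k)^{O(1)}$. The restriction on scores can be dropped if $L=2$ or $m\ge(k/m)^{2^{L-2}}$.*
2. *Fix $1<\gamma<2$. In the worst case over all transformers, the smallest cover by reasons of size at most $k^\gamma$ has $2^{k^{\beta+o(1)}}$ members, where $\beta=1-(\gamma-1)/(2^{L-1}-1)$.*

*For $L=2$, both statements also hold with length in place of size.*

*Proof.* For part 1, apply Theorems 3.1 and 3.2 with parameter $\lfloor m/(C\log k)\rfloor$, for a large constant $C$. The covers have at most $2^m$ members, and the size bounds change by polylogarithmic factors. Theorem 4.1 supplies the lower bound. If $L=2$ or $m\ge(k/m)^{2^{L-2}}$, then $F_L(k,m)=m(k/m)^{2^{L-1}}$, so Theorem 3.1 alone suffices.

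For part 2, the expression $m(k/m)^{2^{L-1}}$ equals $k^\gamma$ at $m=k^\beta$ and is a negative power of $m$. For $L\ge3$, the second term in Equation 1 is always at least $k^2$. Apply Theorem 3.1 with $m=\lceil k^{\beta+\zeta}\rceil$ and Theorem 4.1 with $m=\lfloor k^{\beta-\zeta}\rfloor$, for an arbitrarily small fixed $\zeta>0$.

For $L=2$, the size and length bounds in Theorem 3.1 coincide. □

## 5 CONCLUSION

For leftmost HATs of fixed depth without positional encoding or masking, we established matching bounds on the size of sufficient reasons in terms of their number. The reasons of Anonymous (2027) can always be replaced by $2^{o(k)}$ reasons of nearly linear length, and Theorem 4.1 limits every extraction method, exact or approximate.

Three questions remain open. For $L\ge3$, our upper bound on length exceeds the lower bound inherited from size. We do not know whether Theorem 3.2 extends to arbitrary real weights. Finally, the hard transformers use random tables and a dimension that grows with $k$, so models of small fixed dimension may admit a better trade-off.

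## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.
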